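Claude

*Autonomous unpublished manuscript*

*Note*

# Minimum flow decomposition at depth k has no approximation ratio below k/2 unless NP ⊆ BPP

**Abstract**

In the Minimum Flow Decomposition Problem we are given an integral flow in an acyclic network, and we must write it as a sum of as few paths as possible with positive integer values. The k-Minimum Common Integer Partition Problem (k-MCIP) is the case of k bundles of parallel arcs in series. Zhao, Zhang and Jiang gave an asymptotic $0.5625k$-approximation for that case and asked about general networks. We determine the best ratio, asymptotically within ten percent, for acyclic networks whose paths have at most k arcs. Using the recent Unique Games Theorem, we show that for every fixed $k\ge3$ no ratio below $k/2$ is achievable in polynomial time unless NP ⊆ BPP. This holds even if no path repeats a capacity, where $(k+1)/2$ is achievable. We also give a $((0.55+\varepsilon)k+0.45)$-approximation for all acyclic networks of depth k. The lower bound needs many nodes per level and does not apply to k-MCIP itself.

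*Keywords:* Flow decomposition; Minimum Common Integer Partition; Hardness of approximation; Unique Games

## 1. Introduction

Zhao, Zhang and Jiang [21] studied the *k-Minimum Common Integer Partition Problem* (k-MCIP) of Chen et al. [4] as a special case of the following problem. Consider an acyclic network $N=(s,t,V,A,c)$ whose positive integer capacities are conserved at every node other than $s$ and $t$. A collection of $s$–$t$ paths with positive integer values is *good* if the values of the paths through each arc add up to its capacity. The *Minimum Flow Decomposition Problem* asks for a good set of the minimum size $opt(N)$. The *depth* of $N$ is the largest number of arcs on a path. We call $N$ *repetition-free* if no path contains two arcs of equal capacity.

An instance of k-MCIP is a network of depth k on $k+1$ nodes, with one bundle of parallel arcs for each input multiset. It is repetition-free exactly when the multisets are pairwise disjoint. For example, $\{3,12\}$, $\{5,10\}$, $\{6,9\}$ give a repetition-free network of depth 3. It has an optimal good set with values $1,2,4,8$, in which every arc carries two paths.

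Woodruff [20] obtained the asymptotic ratio $0.6139k$ for k-MCIP. This was lowered to $0.5625k$ in [21], where the ratio $(k+1)/2$ was also shown for disjoint multisets. Lin and Tong [12] later obtained $6/5$ for $k=2$ and an absolute ratio of $0.6k$ for even k. The paper [21] closes by asking what can be done in general networks. There the problem is APX-hard [8]. The guarantees in [3,7,14] depend on the largest capacity and on structural parameters, or allow negative values, and [7] records that even a constant ratio had not been excluded.

In terms of the depth alone, the standard decomposition has ratio k. The improvements in [20,21] use only the observation that an arc which carries a single path reveals the value of that path. This observation is of no help when every arc carries two paths, so it cannot lead below $k/2$. Our main result is that, in general networks of depth k, no other efficient method does either.

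More precisely, we prove that for fixed $k\ge 3$ no polynomial-time algorithm has a ratio below $k/2$ on repetition-free networks of depth k, unless NP ⊆ BPP (Theorem 9 and Corollary 10). On these networks the bound $(k+1)/2$ of [21] is therefore optimal up to an additive $1/2$. We also obtain the ratio $(0.55+\varepsilon)k+0.45$ on all acyclic networks of depth k (Theorem 11). So the constant 0.5625 can be lowered to $0.55+\varepsilon$ on this larger class, but not below 0.5 unless NP ⊆ BPP.

The reduction starts from Khot's Unique Games Conjecture [10], proved in the recent preprint [16]. A reader who prefers not to rely on [16] may take the conjecture as a hypothesis. The long-code framework and its decoding are those of Khot et al. [11]. The use of pairwise independent queries is due to Austrin and Mossel [2], and ours are nearly pairwise independent. The particular difficulty here is that a decomposition need not resemble a labeling, since it may split the arcs into many parts in a globally coordinated way. We handle this by joining the nodes at random and bounding a weighted count of all decompositions, a kind of computation familiar from random graph covers [19].

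We follow [1] for network flows. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

## 2. Preliminaries

Networks may have parallel arcs. No arc enters $s$ or leaves $t$, and no node is isolated. The nodes other than $s,t$ are *inner*, and $m=|A|$. The *Flow Decomposition Algorithm* repeatedly takes an $s$–$t$ path of arcs with positive remaining capacity and sends as much as possible along it. The following bound is standard [18].

**Lemma 1.** *If $I$ is the set of inner nodes, the Flow Decomposition Algorithm returns a good set of at most $m-|I|$ paths.*

**Proof.** Each path exhausts an arc that no later path uses, so the incidence vectors of the paths are linearly independent. They satisfy the $|I|$ conservation equations. These equations are independent: restricted to one outgoing arc of each inner node, their matrix is triangular in topological order, with nonzero diagonal. □

The next lemma is Corollary 4 of [21] for disjoint multisets, whose proof carries over unchanged.

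**Lemma 2.** *A repetition-free network of depth at most k has $m\le\frac{k+1}{2}\,opt$.*

**Proof.** Fix an optimal good set. An arc used by only one path has capacity equal to the value of that path, so each path has at most one such arc. Counting incidences of paths and arcs gives $k\cdot opt\ge 2m-opt$. □

The reduction uses three known results. A *unique game* is a bipartite multigraph $(U,W,E)$ with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\lambda:U\cup W\to[R]$ satisfies $e=(u,w)$ if $\lambda(w)=\pi_e(\lambda(u))$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

**Fact A** (Unique Games Theorem [16]). *For every $\delta\in(0,1/2)$ there are an integer $R$ and a polynomial-time reduction from 3SAT to unique games with labels $[R]$. Satisfiable formulas give value at least $1-\delta$, and unsatisfiable formulas give value at most $\delta$.*

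We may assume that all vertices of $U$ have the same degree $D$. Indeed, replace each $u$ by $\deg(u)$ copies, and give each copy $D=\lceil |E|/\delta\rceil$ edges by repeating those of $u$ as evenly as possible. This changes the value by at most $\delta$, so it suffices to start with a smaller $\delta$.

Let $\varphi$ be a real function on a finite product probability space $\Omega^R$. Its *influence* $\mathrm{Inf}_r(\varphi)$ is its expected variance over coordinate $r$ with the other coordinates fixed. This is a convex function of $\varphi$. An orthonormal basis of the functions on $\Omega$ that contains the constant 1 expresses $\varphi$ as a multilinear polynomial. If $\varphi^{=d}$ and $\varphi^{>d}$ are its parts of degree $d$ and of degree above $d$, then $\sum_r \mathrm{Inf}_r(\varphi)=\sum_d d\,\|\varphi^{=d}\|_2^2$. The *Gaussian version* $\tilde\varphi$ is obtained by replacing the nonconstant basis functions of all coordinates with independent standard Gaussians.

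**Fact B** (invariance principle [13], in the form of [9, Section 3]). *Fix a finite probability space $\Omega$ with full support, a number $\gamma\in(0,1)$ and a Lipschitz function $\Psi:\mathbb R^J\to\mathbb R$. There is $\tau>0$, independent of $R$, with the following property. If $\varphi_1,\dots,\varphi_J:\Omega^R\to[0,1]$ have all influences at most $\tau$, and $\|\varphi_i^{>d}\|_2\le(1-\gamma)^d$ for all $i,d$, then*
$$|\mathbb E\,\Psi(\varphi_1,\dots,\varphi_J)-\mathbb E\,\Psi(\tilde\varphi_1,\dots,\tilde\varphi_J)|\le 1 .$$

**Fact C** (Nelson [15]). *Let $G,G'$ be jointly Gaussian vectors, each standard, and let $1<p\le p'$. If the operator norm of their covariance satisfies $\|\mathrm{Cov}(G,G')\|^2\le (p-1)/(p'-1)$, then*
$$\big\|\mathbb E[h(G)\mid G']\big\|_{p'}\le\|h(G)\|_p$$
*for every bounded measurable $h$.*

## 3. The randomized reduction

Fix $k\ge3$. We use constants $\ell\ge3$, $q$ and $\delta\le1/\ell$, chosen in this order, with $\ell,q$ large integers and $\delta$ small. Put
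$$\Delta=\ell^5,\qquad Q=\ell kq,\qquad C_j=\{Q+(j-1)q+1,\dots,Q+jq\}\quad(1\le j\le k).$$
The sets $C_j$ are disjoint and lie in $(Q,2Q]$. We represent $\mathbb Z_Q$ by $[Q]$, so each $y\in\mathbb Z_Q$ splits a capacity $c\in C_j$ into the positive parts $y$ and $c-y$.

The nodes lie on *levels* $0,\dots,k$, with $s$ alone on level 0 and $t$ alone on level k. The arcs of *layer* $j$ go from level $j-1$ to level $j$. Each of them has a *type* $(w,c,Y)\in W\times C_j\times\mathbb Z_Q^R$, where $c$ is its capacity. An inner node has $\Delta$ *in-slots* and $\Delta$ *out-slots*, to which these arcs are attached.

Suppose a node has capacities $x\in C_j^\Delta$ on its in-slots and $x'\in C_{j+1}^\Delta$ on its out-slots. The following *chain distribution* on $(y,y')\in\mathbb Z_Q^\Delta\times\mathbb Z_Q^\Delta$ splits them so that most parts agree modulo $Q$. Choose a uniform permutation $\sigma$ of $[\Delta]$. For $p=1,\dots,\Delta$ in turn, choose $y_{\sigma(p)}$ uniformly if $p\equiv1\pmod\ell$, and otherwise define it by
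$$x_{\sigma(p)}-y_{\sigma(p)}\equiv x'_{p-1}-y'_{p-1}\pmod Q. \tag{1}$$
In both cases put
$$y'_p=y_{\sigma(p)}. \tag{2}$$

The positions thus form $\Delta/\ell$ chains, which are independent given $\sigma$. Given $\sigma$, every $y_i$ and every $y'_i$ is uniform. Two given in-slots lie in the same chain with probability $(\ell-1)/(\Delta-1)\le\ell^{-4}$.

To *perturb* a vector over $\mathbb Z_Q$ is to resample each entry uniformly, independently with probability $1/\ell$. For $Y\in\mathbb Z_Q^R$ and $e\in E$, define $Y^e$ by $Y^e(\pi_e(r))=Y(r)$. The following experiment gives types to the slots of one node on level $j$, where $1\le j\le k-1$.

**Experiment NODE**$(j)$

(1) Choose $u\in U$, $x\in C_j^\Delta$ and $x'\in C_{j+1}^\Delta$ uniformly and independently.

(2) For each $r\in[R]$ independently, draw $(y,y')$ from the chain distribution for $(x,x')$. Put $Y_i(r)=y_i$ and $Y'_i(r)=y'_i$ for all $i\in[\Delta]$.

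(3) Perturb each $Y_i$ twice.

(4) For each slot independently, choose a uniform edge $e=(u,w)$ at $u$. In-slot $i$ receives the type $(w,x_i,Y_i^e)$, and out-slot $i$ receives the type $(w,x'_i,(Y'_i)^e)$.

In the type $(w,c,Y)$ of any one slot, the three components are independent. The vertex $w$ is the end of a uniform edge, and $c$ and $Y$ are uniform. Hence an out-slot on level $j-1$ and an in-slot on level $j$ have the same distribution of types, for $2\le j\le k-1$.

The experiment can be run from a uniform seed in a set of size $n_0=O(|U|D^{2\Delta})$, the same for all $j$. Let $\mathcal T$ be the set of nonempty multisets of positive integers with sum at most $2Q$, and put
$$H=|W|\,q\,Q^R\,|\mathcal T|,\qquad n=n_0H^2,\qquad M=n\Delta .$$

**Reduction NET**

(1) On each level $j=1,\dots,k-1$ create $n$ nodes, by running **NODE**$(j)$ exactly $H^2$ times with every seed.

(2) Give $s$ a list of $M$ out-slots with the same types as the in-slots of level 1. Give $t$ a list of $M$ in-slots with the same types as the out-slots of level $k-1$.

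(3) For each $j\in[k]$ independently, choose a uniformly random type-preserving bijection from the out-slots of level $j-1$ to the in-slots of level $j$. Its pairs are the arcs of layer $j$.

(4) Let $K_j=2jQ\Delta$. For each inner node $v$ on level $j$, add a *supply* arc $(s,v)$ of capacity $K_j+\sum_i x'_i$ and a *drain* arc $(v,t)$ of capacity $K_j+\sum_i x_i$.

(5) Output the resulting network $N$ and the number $M$.

The bijections in step 3 exist because the type distributions agree. They are the only random choices of **NET**. Capacity is conserved at each inner node, the depth is k, and the size is polynomial. The capacities and the inner degrees are bounded in terms of $k,\ell,q$.

The network is also repetition-free. Different layers use disjoint sets $C_j$. A path has at most one supply arc and one drain arc, and those of level $j$ have capacities in $(K_j,K_{j+1}]$, above $2Q$. If the two belong to the same level, they belong to the same node, where $\sum_i x'_i>\sum_i x_i$.

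## 4. Analysis of the reduction NET

We begin with games of large value.

**Lemma 3.** *If the game has value at least $1-\delta$, then $opt(N)\le(2+18k/\ell)M$ for every choice of the bijections.*

**Proof.** Let $\lambda$ be a labeling of that value. Split each arc of type $(w,c,Y)$ into a first part $Y(\lambda(w))$ and a second part $c-Y(\lambda(w))$.

Consider a uniformly random node of an inner level, that is, one run of **NODE**. Let $(y,y')$ be the draw for $r=\lambda(u)$. Call a slot *faulty* if its edge is not satisfied, or entry $r$ of its vector was resampled, or its entry of $(y,y')$ is less than $kq$. This has probability at most $\delta+2/\ell+1/\ell\le4/\ell$. A slot that is not faulty is split according to $(y,y')$, and both of its parts lie in $[Q]$.

Eqs. (1) and (2) specify $2\Delta-\Delta/\ell$ disjoint pairs, each consisting of an incoming and an outgoing part. If neither slot of a pair is faulty, its parts are congruent modulo $Q$ and lie in $[Q]$, so they are equal. We then join them into one path segment. A faulty slot spoils at most two pairs. Thus the average number of outgoing parts left unjoined at a node is at most
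$$\Delta/\ell+2\cdot2\Delta\cdot4/\ell=17\Delta/\ell .$$

Feed the unjoined outgoing parts from the supply arc, and send the unjoined incoming parts to the drain arc. Each of these two arcs is left with $K_j$ plus the total value of the joined pairs, so one more path exhausts both. Counting paths at $s$ gives
$$opt(N)\le2M+(k-1)n(17\Delta/\ell+1)\le(2+18k/\ell)M.\qquad\square$$

For games of small value we count all decompositions with suitable weights. Put
$$\theta=\frac1{4Q\Delta},\qquad \beta=\frac{(4Q)^{-2/\ell}}{\Delta+1},\qquad \alpha=1-\frac2\ell .$$
We call the elements of $\mathcal T$ *states*. The state of an arc will be the multiset of values of the paths through it. At most $(2Q)^p$ states have $p$ parts, so
$$\sum_{T\in\mathcal T}(4Q)^{-|T|}\le1. \tag{3}$$

**Definition 4.** Let $\mathbf T=(T_1,\dots,T_\Delta)$ be states on the in-slots of a node, with their parts numbered. A *move* from $\mathbf T$ sends each part to an out-slot or to the drain. It also lists a finite sequence of *new parts*, each with a value in $[2Q]$ and an out-slot. A move with $p$ new parts has *weight* $\theta^p\prod_i\beta^{|T_i|}$. It *fits* $x'$ if the parts given to out-slot $i$ add up to $x'_i$, for every $i$. We write $\omega_{x'}(\mathbf T)$ for the total weight of the moves from $\mathbf T$ that fit $x'$.

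A move fits at most one $x'$. Therefore
$$\sum_{x'}\omega_{x'}(\mathbf T)\le\prod_i\big((\Delta+1)\beta\big)^{|T_i|}\sum_{p\ge0}(2Q\Delta\theta)^p=2\prod_i(4Q)^{-(1-\alpha)|T_i|}. \tag{4}$$
For nonnegative vectors $h_1,\dots,h_\Delta\in\mathbb R^{\mathcal T}$ define
$$F_{x'}(h_1,\dots,h_\Delta)=q^{-\Delta}+\sum_{\mathbf T}\omega_{x'}(\mathbf T)\prod_i h_i(T_i).$$
This function is affine in each argument, with nonnegative coefficients. Let $\mathcal D$ be the set of probability vectors on $\mathcal T$. By (4), we have $q^{-\Delta}\le F_{x'}\le3$ on $\mathcal D^\Delta$. Powers of vectors are taken entrywise.

The next lemma says that incoming states chosen without knowledge of $x'$ are of little use in fitting it.

**Lemma 5.** *For fixed $\mu_1,\dots,\mu_\Delta\in\mathcal D$ and uniform $x'\in C_{j+1}^\Delta$,*
$$\mathbb E\,F_{x'}(\mu_1^\alpha,\dots,\mu_\Delta^\alpha)\le3q^{-\Delta}.$$

**Proof.** By (4), the expectation is at most
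$$q^{-\Delta}+2q^{-\Delta}\prod_i\sum_T\mu_i(T)^\alpha\big((4Q)^{-|T|}\big)^{1-\alpha}.$$
Each sum over $T$ is at most 1, by Hölder's inequality and (3). □

The vectors $Y_1,\dots,Y_\Delta$ do jointly carry information about $x'$. We show that functions of small influence can pass on very little of it.

Let $\nu_{x,x'}$ be the law of the vector $y$ of the chain distribution after one perturbation. It has full support on $\mathbb Z_Q^\Delta$ and uniform marginals. For a function $f$ on $\mathbb Z_Q^R$, let $Sf(Y)$ be the expectation of $f$ at a perturbation of $Y$. The operator $S$ multiplies the part of degree $d$ by $(1-1/\ell)^d$. Hence every $\varphi:\mathbb Z_Q^R\to[0,1]$ satisfies
$$\|(S\varphi)^{>d}\|_2\le(1-1/\ell)^d,\qquad \sum_r\mathrm{Inf}_r(S\varphi)\le\ell. \tag{5}$$
For $f:\mathbb Z_Q^R\to\mathcal D$, let $f_T$ denote its component indexed by $T$.

**Lemma 6.** *There are $\tau=\tau(k,\ell,q)>0$ and, for each $f:\mathbb Z_Q^R\to\mathcal D$, a vector $\mu[f]\in\mathcal D$ depending on $f$ alone, with the following property. Let $f_1,\dots,f_\Delta:\mathbb Z_Q^R\to\mathcal D$ be such that all components of all $Sf_i$ have all influences at most $\tau$. Fix $j,x,x'$, and let the columns $(Y_1(r),\dots,Y_\Delta(r))$, $r\in[R]$, be independent with law $\nu_{x,x'}$. Then*
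$$\mathbb E\log F_{x'}\big(Sf_1(Y_1),\dots,Sf_\Delta(Y_\Delta)\big)\le\log F_{x'}\big(\mu[f_1]^\alpha,\dots,\mu[f_\Delta]^\alpha\big)+\Delta .$$

**Proof.** Fix an orthonormal basis $1,\chi_1,\dots,\chi_{Q-1}$ of the real functions on $\mathbb Z_Q$, and write $\chi=(\chi_1,\dots,\chi_{Q-1})$. Expand $Sf$ as a vector-valued multilinear polynomial in $\chi(Y(1)),\dots,\chi(Y(R))$. Let $h[f]:\mathbb R^{(Q-1)R}\to\mathcal D$ be this polynomial followed by the nearest-point projection $\Pi$ onto $\mathcal D$. Define $\mu[f]$ as the mean of $h[f]$ under the standard Gaussian measure. Abbreviate $h_i=h[f_i]$ and $\mu_i=\mu[f_i]$.

Let $\Sigma$ be the covariance matrix of $(\chi(y_1),\dots,\chi(y_\Delta))$ under $\nu_{x,x'}$, and let $\Sigma_0$ be the same matrix before the perturbation. Their diagonal blocks are identity matrices, and
$$\Sigma=(1-1/\ell)^2\,\Sigma_0+\big(1-(1-1/\ell)^2\big)\,\mathrm{Id}\ \succeq\ \mathrm{Id}/\ell .$$
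Take $i\ne i'$ and two functions on $\mathbb Z_Q$ of mean 0 and variance 1, evaluated at $y_i$ and $y_{i'}$. Given $\sigma$, their covariance is 0 if the slots lie in different chains, and at most 1 in absolute value otherwise. So every off-diagonal block of $\Sigma$ has operator norm at most $\ell^{-4}$.

Take $R$ independent centered Gaussian vectors of covariance $\Sigma$, and let $G_i$ collect their $i$th blocks. Each $G_i$ is standard. Apply Fact B to the space $(\mathbb Z_Q^\Delta,\nu_{x,x'})$, the components of the $Sf_i(Y_i)$, and the Lipschitz function
$$\Psi(z_1,\dots,z_\Delta)=\log F_{x'}(\Pi z_1,\dots,\Pi z_\Delta).$$
Each $\chi_a(y_i)$ is a linear combination of the nonconstant basis functions of this space. Thus degrees and influences are the same as on $\mathbb Z_Q^R$, and the Gaussian versions are our polynomials evaluated at the $G_i$. The degree condition holds by (5). There are finitely many choices of $j,x,x'$, so one $\tau$ serves for all of them. We obtain
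$$\mathbb E\log F_{x'}\big(Sf_1(Y_1),\dots,Sf_\Delta(Y_\Delta)\big)\le\mathbb E\log F_{x'}\big(h_1(G_1),\dots,h_\Delta(G_\Delta)\big)+1. \tag{6}$$

We now replace $h_i(G_i)$ by $\mu_i^\alpha$, one index at a time. Let $G_{-i}$ consist of all the other $G_{i'}$, and let $\Gamma\succeq \mathrm{Id}/\ell$ be its covariance. The vector $G'=\Gamma^{-1/2}G_{-i}$ is standard, and
$$\|\mathrm{Cov}(G_i,G')\|^2\le\Delta\cdot\ell^{-8}\cdot\ell=\ell^{-2}.$$
Put $\bar h=\mathbb E[h_i(G_i)\mid G_{-i}]$. Fact C applies with $p=1+1/\ell$ and $p'=\ell$. Since the components of $h_i$ lie in $[0,1]$, it gives
$$\mathbb E\,\bar h(T)^\ell\le\mu_i(T)^{\ell^2/(\ell+1)}\le\mu_i(T)^{\ell-1}.$$

Let $L$ be the maximum of 1 and the ratios $\bar h(T)/\mu_i(T)^\alpha$ with $\mu_i(T)>0$. Almost surely, $\bar h\le L\mu_i^\alpha$ entrywise. As $\alpha\ell=\ell-2$, we have
$$\mathbb E L^\ell\le1+\sum_T\mu_i(T)=2,$$
and so $\mathbb E\log L\le(\log2)/\ell$.

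The other arguments of $F_{x'}$ are constants or functions of $G_{-i}$. By Jensen's inequality,
$$\mathbb E\big[\log F_{x'}(\dots,h_i(G_i),\dots)\mid G_{-i}\big]\le\log F_{x'}(\dots,\bar h,\dots)\le\log F_{x'}(\dots,\mu_i^\alpha,\dots)+\log L .$$
Together with (6), the $\Delta$ replacements cost at most $1+\Delta(\log2)/\ell\le\Delta$. □

**Lemma 7.** *Let $\delta$ be small enough in terms of $k,\ell,q$, and let the game have value at most $\delta$. Let $1\le j\le k-1$, and let $g$ be any map from the types of layer $j$ to $\mathcal D$. Then*
$$\prod_{v\text{ on level }j}F_{x'(v)}\big(g(\xi_1(v)),\dots,g(\xi_\Delta(v))\big)\le(e^2/q)^M,$$
*where $\xi_i(v)$ is the type of in-slot $i$ of $v$, and $x'(v)$ lists the capacities of its out-slots.*

**Proof.** Write $g^{w,c}(Y)=g(w,c,Y)$. Let $f^{u,c}(Y)$ be the average of $g^{w,c}(Y^e)$ over the edges $e=(u,w)$ at $u$. Call $u$ *influential* if $\mathrm{Inf}_r(Sf^{u,c}_T)>\tau$ for some $r,c,T$.

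We first show that few vertices are influential. Let $\Lambda(w)$ be the set of $r$ such that $\mathrm{Inf}_r(Sg^{w,c}_T)\ge\tau/2$ for some $c,T$. By (5),
$$|\Lambda(w)|\le B:=2\ell q|\mathcal T|/\tau .$$
If $r,c,T$ witness that $u$ is influential, then convexity gives
$$\mathbb E_{e=(u,w)}\,\mathrm{Inf}_{\pi_e(r)}(Sg^{w,c}_T)>\tau .$$
These influences are at most 1, so $\pi_e(r)\in\Lambda(w)$ for at least a fraction $\tau/2$ of the edges at $u$.

Label each influential $u$ by its witness $r$, and each $w$ by a uniform element of $\Lambda(w)$ when this set is nonempty. In expectation this satisfies at least a fraction $\tau/(2B)$ of the edges at each influential vertex. Hence the fraction of influential vertices is at most $2B\delta/\tau$. We choose $\delta$ so that this is at most $1/(\Delta\log q)$.

The logarithm of the product in the lemma, divided by $n$, is the expectation of $\log F_{x'}(g(\xi_1),\dots,g(\xi_\Delta))$ in **NODE**$(j)$. Condition on $u,x,x'$ and on the $Y_i$ after their first perturbation. The second perturbations and the edges are independent across the in-slots, and $F_{x'}$ is affine in each argument. By Jensen's inequality, the expectation is therefore at most
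$$\mathbb E\log F_{x'}\big(Sf^{u,x_1}(Y_1),\dots,Sf^{u,x_\Delta}(Y_\Delta)\big).$$

For influential $u$ we bound the logarithm by $\log3$. For any other $u$ we apply Lemma 6. The vectors $\mu[f^{u,x_i}]$ do not depend on $x'$, so we may then average over $x'$ using Jensen's inequality and Lemma 5. This gives the bound $\log3-\Delta\log q+\Delta$. Altogether the expectation is at most
$$\log3-\Delta\log q+\Delta+1\le\Delta(2-\log q).\qquad\square$$

We next pass from a single level to the whole network. A *0-trace* gives each out-slot of $s$ a state $T$ whose sum is the capacity of that slot, with weight $\theta^{|T|}$. For $1\le j\le k-1$, a *$j$-trace* extends a $(j-1)$-trace as follows. The arcs of layer $j$ carry the states from the out-slots of level $j-1$ to the in-slots of level $j$. At every node $v$ of level $j$ we then choose a move that fits $x'(v)$, which determines the states of its out-slots.

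The weight of a trace is the product of the weights of all these choices. Let $Z_j$ be the total weight of the $j$-traces. It depends only on the bijections of layers $1,\dots,j$.

**Lemma 8.** *Under the assumptions of Lemma 7, $\mathbb E Z_{k-1}\le(e^3/q)^{kM}$.*

**Proof.** At most $(2Q)^{p-1}$ states have $p$ parts and a given sum. Hence
$$Z_0\le\Big(\sum_{p\ge1}(2Q)^{p-1}\theta^p\Big)^M\le(2\theta)^M\le q^{-M}.$$

Now fix the bijections of the layers before $j$, and fix a $(j-1)$-trace. For each type $\xi$, let $g(\xi)\in\mathcal D$ be the empirical distribution of the states on the out-slots of type $\xi$ on level $j-1$. For types that do not occur, choose $g(\xi)$ arbitrarily. The bijection of layer $j$ produces a uniformly random assignment of states to the in-slots of level $j$, among those with the same empirical distributions.

Compare this with the experiment in which every in-slot of type $\xi$ draws its state independently from $g(\xi)$. There, all assignments with the prescribed empirical distributions are equally likely. By the method of types [5, Section 11.1], $a$ independent samples from an empirical distribution of $a$ states reproduce it with probability at least $(a+1)^{-|\mathcal T|}$. So the prescribed distributions all occur with probability at least
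$$(M+1)^{-H}\ge e^{-M},$$
where we used $H\le\sqrt M$ and $\log(M+1)\le\sqrt M$. Thus every assignment is at most $e^M$ times as likely under the bijection as under independent sampling.

If node $v$ receives the states $\mathbf T_v$, the extensions of our trace multiply its weight by $\prod_v\omega_{x'(v)}(\mathbf T_v)$ in total. Under independent sampling, the expectation of this product factors over the nodes and is at most $(e^2/q)^M$ by Lemma 7. Under the bijection it is therefore at most $(e^3/q)^M$.

This bound holds for every $(j-1)$-trace. Summing over them gives $\mathbb E Z_j\le(e^3/q)^M\,\mathbb E Z_{j-1}$, and the lemma follows. □

We can now prove our main result.

**Theorem 9.** *For every $k\ge3$ and $\varepsilon>0$ there is a randomized polynomial-time reduction that maps a 3SAT formula to an integer $M$ and a repetition-free acyclic network $N$ of depth k, such that:*

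(a) *if the formula is satisfiable, then always $opt(N)\le(2+\varepsilon)M$;*

(b) *if it is unsatisfiable, then $opt(N)\ge(k-\varepsilon)M$ with probability at least $1-e^{-kM}$.*

*The capacities and the inner degrees of $N$ are bounded in terms of k and $\varepsilon$.*

**Proof.** Take $\ell\ge\max(3,18k^2/\varepsilon)$. Then take $q$ large as specified below, and $\delta\le1/\ell$ as in Lemma 7. Apply Fact A and then **NET**. Part (a) is Lemma 3.

For (b), Lemma 8 and Markov's inequality give $Z_{k-1}\le(e^4/q)^{kM}$ with probability at least $1-e^{-kM}$. Suppose this holds, and consider a good set of $p$ paths.

The good set defines a $(k-1)$-trace. The state of an arc in a layer is the multiset of values of the paths through it. The move at a node records where these paths continue. Its new parts are the paths that arrive by the supply arc and leave by an out-slot. Paths that go directly from a supply arc to a drain arc are ignored.

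Each path contributes at most one factor $\theta$ and at most $k-1$ factors $\beta$ to the weight of this trace. Hence $(\theta\beta^k)^p\le Z_{k-1}$, that is,
$$p\ \ge\ \frac{kM(\log q-4)}{\log\big(1/(\theta\beta^k)\big)}\ =\ \frac{kM(\log q-4)}{(1+2k/\ell)\log q+O_{k,\ell}(1)} .$$
For $q$ large in terms of k and $\ell$, this is at least
$$\frac{kM}{1+3k/\ell}\ge\Big(k-\frac{3k^2}{\ell}\Big)M\ge(k-\varepsilon)M.\qquad\square$$

**Corollary 10.** *Fix $k\ge3$. On repetition-free acyclic networks of depth k, the ratio $(k+1)/2$ is achievable in polynomial time. No constant ratio $\rho<k/2$ is achievable, even by a randomized algorithm, unless NP ⊆ BPP.*

**Proof.** The upper bound follows from Lemmas 1 and 2. For the lower bound, choose $\varepsilon$ with $\rho(2+\varepsilon)<k-\varepsilon$. A $\rho$-approximation then separates the two cases of Theorem 9. □

Subdividing the supply and drain arcs does not change $opt$. So the lower bound also holds for layered networks in which every $s$–$t$ path has exactly k arcs, although the subdivided networks are no longer repetition-free.

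## 5. An upper bound via set packing

The algorithm of [21] permutes the layers, which is impossible in a general network. We work instead at each node separately. A *block* at an inner node $v$ is a nonempty set of arcs incident with $v$ in which the entering and the leaving arcs have the same total capacity. Blocks of size two are the pairs merged in [21]. Packing larger blocks is the approach to 2-MCIP in [4,12], and sets of arcs with equal sums also underlie the heuristic of [17].

We use Cygan's theorem [6]: for fixed $r\ge3$ and $\varepsilon>0$, given a family of sets of size at most $r$, one can find in polynomial time a disjoint subfamily of at least $3(1-\varepsilon)/(r+1)$ times the maximum size.

**Algorithm SPLIT**$(N)$

(1) At each inner node, set aside disjoint blocks of size two for as long as possible.

(2) For $r=3,\dots,10$, apply Cygan's algorithm to the blocks of size at most $r$ among the remaining arcs at that node. Keep the largest packing. The arcs left over, if any, form one more block.

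(3) Replace each inner node by one node for each of its blocks.

(4) Run the Flow Decomposition Algorithm, and output the corresponding paths of $N$.

**Theorem 11.** *For every fixed $\varepsilon\in(0,1)$, **SPLIT** runs in polynomial time. On acyclic networks of depth at most k it has ratio at most $1+(0.55+\varepsilon)(k-1)$.*

**Proof.** The running time is polynomial because only blocks of size at most 10 are listed. Let $d_v$ be the degree of $v$. For inner $v$, let $b_v$ be the number of blocks found, and let $b_v^*$ be the largest number of blocks in a partition of the arcs at $v$.

Fix an optimal good set. Form a graph on the arcs at $v$, in which each path through $v$ joins the two arcs it uses there. The components of this graph are blocks, so at least $d_v-b_v^*$ paths pass through $v$. A path has at most $k-1$ inner nodes. Hence
$$\sum_{v\text{ inner}}(d_v-b_v^*)\le(k-1)\,opt. \tag{7}$$

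Now fix $v$. Take a partition, with the most blocks, of the arcs remaining after step 1. Let it have $n_i$ blocks of size $i$, where necessarily $i\ge3$. Setting aside a pair lowers the number of arcs by two. It lowers the largest number of blocks by at most two, since the blocks that meet the pair can be united before the pair is removed. Therefore
$$\sum_i(i-1)n_i\le d_v-b_v^* .$$

Let $b$ be the size of the packing kept in step 2. For each $r=3,\dots,10$,
$$b\ge\frac{3(1-\varepsilon)}{r+1}\sum_{i\le r}n_i .$$
The weights $(r+1)/60$ add up to 1. Averaging with them gives
$$b\ \ge\ (1-\varepsilon)\sum_{i=3}^{10}\frac{11-i}{20}\,n_i\ \ge\ \sum_{i\ge3}\Big(\frac{11-i}{20}-\varepsilon\Big)n_i .$$
The pairs of step 1 contribute nothing to $d_v/2-b_v$. Thus
$$\frac{d_v}2-b_v\le\sum_i\frac i2\,n_i-b\le\sum_i\Big(\frac{11}{20}(i-1)+\varepsilon\Big)n_i\le(0.55+\varepsilon)(d_v-b_v^*). \tag{8}$$

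The network built in step 3 is acyclic, conserves capacity, and has $\sum_v b_v$ inner nodes. By Lemma 1, the output has at most
$$m-\sum_{v\text{ inner}}b_v=\frac{d_s+d_t}2+\sum_{v\text{ inner}}\Big(\frac{d_v}2-b_v\Big)$$
paths. Since $d_s,d_t\le opt$, the theorem follows from (7) and (8). □

## 6. Concluding remarks

Unless NP ⊆ BPP, the infimum of the polynomial-time ratios for acyclic networks of fixed depth $k\ge3$ lies between $k/2$ and $0.55k+0.45$. For repetition-free networks it lies between $k/2$ and $(k+1)/2$. We do not know whether repeated capacities raise the leading constant above $1/2$.

Our lower bound uses the bounded degree of the inner nodes, which makes the route of a path much cheaper to describe than its value. A network with one node per level does not have this property. It would be interesting to know whether approximating k-MCIP itself within a factor linear in k is NP-hard.
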